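# THE EVALUATION COMPLEXITY OF FINDING A STRICTLY LOCAL MINIMIZER IN CONCAVE MINIMIZATION WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcotte and Wu proved that a strictly local minimizer of a differentiable strictly concave function on a polytope can be found in finitely many steps. We determine how many evaluations of the function and its gradient this takes in the worst case, for $m$ constraints in a fixed dimension $n$. Their method needs $\Theta(m^{\lfloor n/2\rfloor})$ evaluations. The optimal deterministic order is $\log m$ for $n=2$, $\sqrt m$ for $n=3$, and $m^{\lfloor (n-1)/2\rfloor}$ for every $n\ge4$. Thus a factor $m$ can be saved in every even dimension $n\ge4$, while in every odd dimension $n\ge5$ no deterministic method improves on the order of complete vertex enumeration. For randomized methods the optimal order is $m^{\lfloor n/2\rfloor/2}$ when $n\ge5$, and the same up to a factor $\log^3m$ when $n=3,4$.

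## 1. Introduction

We study the problem

$$(CP)\qquad \min\{f(x)\mid x\in P\},\qquad P=\{x\in R^n\mid Ax\le b\},$$

where $P$ is a full-dimensional polytope given by $m$ inequalities and $f$ is differentiable and strictly concave. A Karush–Kuhn–Tucker point of (CP) need not be a local minimizer. Marcotte and Wu [1, Theorem 2.1] gave a pivoting method of Frank–Wolfe type which escapes from such points and stops at a strictly local minimizer. Their global method calls for such a minimizer in every iteration.

Their proof rests on the finiteness of the vertex set, so in fixed dimension it gives the bound $O(m^{\lfloor n/2\rfloor})$ [2]. At that price one could evaluate $f$ at every vertex. For general $f$ and $n\ge4$ we know of no better deterministic bound in the literature. Fast methods exist for separable concave knapsack problems [3]. For indefinite quadratics in variable dimension, finding a local minimizer is NP-hard [4].

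Our aim is to replace finiteness by the optimal bound. An *evaluation* returns $f(x)$ and $\nabla f(x)$ at a chosen point $x\in R^n$. The polytope is known, and $f$ is accessible only through evaluations. Let $D_n(m)$ be the least number of evaluations with which a deterministic method finds a strictly local minimizer of every instance with at most $m$ constraints. Define $R_n(m)$ likewise for randomized methods that succeed with probability at least $2/3$ on every instance. For fixed $n$ we prove

$$D_2(m)=\Theta(\log m),\qquad D_3(m)=\Theta(\sqrt m),\qquad D_n(m)=\Theta\big(m^{\lfloor (n-1)/2\rfloor}\big)\quad(n\ge4), \tag{1}$$

$$R_n(m)=\Theta\big(m^{\lfloor n/2\rfloor/2}\big)\quad(n\ge5). \tag{2}$$

For $n=3,4$ we obtain (2) up to a factor $\log^3m$. We also show that the method of [1] can need $\Omega(m^{\lfloor n/2\rfloor})$ evaluations.

The closest earlier work concerns local search for an arbitrary function on a graph. Llewellyn, Tovey and Trick [5] related its deterministic complexity to separators, and Aldous [6] introduced descent from the best point of a random sample. Randomized lower bounds are given in [7, 8, 9] for grids and in [10] for expanders. Our upper bound for $n=3$ and our randomized upper bound are direct adaptations of [5] and [6]. A parallel line of work treats approximate stationary points of smooth nonconvex functions on a box, with bounds in terms of the accuracy; see [11, 12] and recently [13].

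These lower bounds do not apply directly to (CP), because a concave function may be evaluated away from the vertices, and every gradient yields a global inequality. We show that a walk in the graph of any polytope can nevertheless be hidden in a smooth strongly concave function.

We also need suitable polytopes. Loiskekoski and Ziegler [14] constructed simple polytopes with $N$ vertices whose separators have size $\Omega(N/\log N)$. For (1) we need separators as large in order as the maximum number of vertices allowed by the number of *facets*. We obtain them by routing an expander with $q^k$ nodes through a $(2k+1)$-polytope with only $O(q)$ facets, for every $k\ge2$.

Section 2 gives the algorithms. Section 3 constructs the hard objective functions. Section 4 constructs the hard polytopes and proves (1). Section 5 proves (2), and Section 6 concludes.

## 2. Algorithms for The Strictly Local Minimizer

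The following assumptions hold in the whole paper.

**Assumption 1** *$f$ is strictly concave and differentiable on $R^n$.*

**Assumption 2** *$P$ is bounded and has nonempty interior, and $n\ge2$ is fixed.*

**Notations:** $G(P)$ is the graph of vertices and edges of $P$, and $V$ is its vertex set. Gradients are row vectors. The constants in $O,\Omega,\Theta$ depend only on $n$ unless stated otherwise. Arithmetic operations on real numbers have unit cost.

We use three known facts in fixed dimension $d$. The algorithms in them are deterministic.

- **(F1)** A linear program with $r$ constraints can be solved in $O(r)$ operations [15].
- **(F2)** A polytope in $R^d$ given by $r$ inequalities has $O(r^{\lfloor d/2\rfloor})$ vertices [2], and they can be listed in $O(r\log r+r^{\lfloor d/2\rfloor})$ operations [16]. (Emptiness and the affine hull are first determined by (F1).)
- **(F3)** Given $r$ hyperplanes and a simplex, one can divide the simplex in $O(r)$ operations into $O(1)$ simplices, the interior of each meeting at most $r/2$ of the hyperplanes. This follows by restricting a $(1/2)$-cutting [17] to the simplex and triangulating the pieces.

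**Algorithm A**

- Initialization

  Choose $w\in P$ and a simplex $\Delta$ with $P\subset\operatorname{int}\Delta$. Let $J$ be the set of all constraints.

Step 1. Apply (F3) to $\Delta$ and the hyperplanes of $J$, obtaining simplices $\Delta_i$.

Step 2. For every facet $\Sigma$ of every $\Delta_i$, list the vertices of $\{x\in\Sigma\mid x\text{ satisfies }J\}$ and compute $f$ there. Let $y$ be the best of these points and $\beta=f(y)$. If there is none, let $\beta=+\infty$.

Step 3. If $f(w)<\beta$, go to Step 4. Otherwise minimize and maximize each coordinate over
$$Y=\{x\in\Delta\mid x\text{ satisfies }J,\ \nabla f(y)(x-y)\le0\}.$$
If $Y=\{y\}$, stop with $y$. If not, replace $w$ by a point of $Y\setminus\{y\}$.

Step 4. Replace $\Delta$ by the $\Delta_i$ containing $w$. Keep in $J$ only the constraints whose hyperplanes meet its interior. Return to Step 1.

**Remark** The test in Step 3 comes from Step 6 of the method in [1]. Keeping a point that is better than the whole boundary of the current region is the idea of [5, 11]. Discarding a fixed fraction of the constraints follows [15].

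**Lemma 2.1** *Let $y\in P$. If $\nabla f(y)(x-y)>0$ for all $x\in P\setminus\{y\}$, then $y$ is a vertex and a strictly local minimizer. If $\nabla f(y)(x-y)\le0$ for some $x\in P\setminus\{y\}$, then $f(x)<f(y)$ and $y$ is not a local minimizer.*

*Proof.* This is essentially [1, Lemmas 2.1 and 2.3]. In the first case $y$ is the unique minimizer of a linear function, and $\nabla f(y)$ has a positive minimum on the compact set of feasible unit directions at $y$. Differentiability gives the claim. In the second case strict concavity gives $f<f(y)$ on the whole segment $(y,x]$. ∎

**Lemma 2.2** *Whenever Step 1 is entered,*

*(a) $P\cap\Delta=\{x\in\Delta\mid x\text{ satisfies }J\}$;*

*(b) $w\in P\cap\Delta$, and $f(w)<f(x)$ for all $x\in P\cap\partial\Delta$;*

*(c) $J\neq\emptyset$.*

*Proof.* Initially (a) and (b) hold. Suppose they hold at the start of an iteration. By concavity, $\beta$ is the minimum of $f$ on $P\cap\bigcup_i\partial\Delta_i$. By Lemma 2.1, $f(w)<\beta$ when Step 4 is reached. So $w$ is interior to some $\Delta_i$, and (b) is preserved.

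A discarded constraint holds at $w$, and its hyperplane misses $\operatorname{int}\Delta_i$. It therefore holds on all of $\Delta_i$, and (a) is preserved.

If $J$ were empty, (a) would give $\Delta\subset P$. Some vertex of $\Delta$ has value at most $f(w)$, which would contradict (b). ∎

**Theorem 2.1** *Algorithm A stops at a strictly local minimizer of (CP) after at most $1+\log_2m$ iterations, each using at most one gradient. It makes $O(m^{\lfloor (n-1)/2\rfloor})$ evaluations if $n\ge3$, and $O(\log m)$ if $n=2$. It performs $O(m\log m+m^{\lfloor (n-1)/2\rfloor})$ arithmetic operations.*

*Proof.* After $j$ complete iterations $|J|\le m/2^j$, so Lemma 2.2(c) bounds the number of iterations. At termination $f(y)\le f(w)$, hence $y\in\operatorname{int}\Delta$ by (b). By (a) and convexity, $Y=\{y\}$ then implies $\nabla f(y)(x-y)>0$ on $P\setminus\{y\}$, and Lemma 2.1 applies.

An iteration with $|J|=r$ treats $O(1)$ polytopes of dimension at most $n-1$, each with $r+O(1)$ constraints. By (F1)–(F3) it uses $O(r^{\lfloor (n-1)/2\rfloor})$ evaluations and $O(r\log(2r)+r^{\lfloor (n-1)/2\rfloor})$ operations. Summing over the iterations gives the bounds. The initialization costs $O(m)$ by (F1). ∎

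**Theorem 2.2** *$D_3(m)=O(\sqrt m)$, and $R_n(m)=O(m^{\lfloor n/2\rfloor/2})$ for every $n$.*

*Proof.* For $n=3$ the graph $G(P)$ is planar and has $O(m)$ vertices. We maintain a connected set $C\subset V$ and a vertex $w\in C$ that is strictly better than every vertex outside $C$ adjacent to $C$. Initially $C=V$.

By the planar separator theorem [18], there is a set $S\subset C$ of size $O(\sqrt{|C|})$ such that the components of $C\setminus S$ have size at most $2|C|/3$. Let $y$ be the best vertex of $S$. If $f(y)\le f(w)$, apply Lemma 2.1 to $y$. Since the edges at $y$ generate its feasible directions, we either stop at $y$ or find a better neighbor, which becomes the new $w$.

If we have not stopped, then $w\in C\setminus S$ and $w$ is better than all of $S$. Replace $C$ by the component of $C\setminus S$ containing $w$. The sizes decrease geometrically, so the process stops after $O(\sqrt m)$ evaluations.

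For the second claim, put $s=\lceil\sqrt{|V|}\rceil$ and sample $2s$ independent uniform vertices. With probability at least $1-e^{-2}>2/3$, fewer than $s$ vertices are strictly better than the best sampled one. Descent from it by Lemma 2.1 then takes at most $s$ further evaluations. Now use (F2). ∎

## 3. Hiding A Walk in A Concave Function

A walk $\gamma=(v_0,\dots,v_t)$ in $G(P)$ may repeat vertices. Its *steps* are the triples $(i,v_{i-1},v_i)$, and such a step *touches* $v_{i-1}$ and $v_i$.

**Lemma 3.1** *Fix $P$, a vertex $v_0$ and an integer $N$. There is a map $\pi:R^n\to V$, and for every walk $\gamma=(v_0,\dots,v_t)$ with $t\le N$ there is a strongly concave function $f_\gamma\in C^\infty(R^n)$, with the following properties.*

*(a) The only local minimizer of $f_\gamma$ on $P$ is $v_t$.*

*(b) If $\gamma$ and $\gamma'$ have the same steps touching $\pi(x)$, then $f_\gamma=f_{\gamma'}$ near $x$.*

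*(c) If $\gamma$ repeats no vertex and $j<t$, then $v_{j+1}$ is the unique minimizer of $\nabla f_\gamma(v_j)x$ on $P$.*

*Proof.* Let $\rho(x)$ be the smallest component of $b-Ax$, zero rows of $A$ having been removed. For each edge $e$ take an affine function $h_e$ which vanishes on $e$ and is positive on $P\setminus e$. Put
$$U=\{x\mid\rho(x)\ge-\delta\},\qquad U_e=\{x\in U\mid h_e(x)\le\delta\}.$$
These sets are compact, and $U_e$ decreases to $e$ as $\delta\downarrow0$. A family of edges without a common endpoint has empty intersection. So we can fix $\delta,r>0$ such that:

- $U_e$ contains no vertex except the ends of $e$;
- for every $x$, the edges $e$ with $\operatorname{dist}(x,U_e)\le r$ have a common endpoint.

Let $\pi(x)$ be such an endpoint, or any vertex if there is no such edge.

Take an affine function $c$ with $c(v_0)=0$ and $c>0$ on $P\setminus\{v_0\}$. For each triple $\sigma=(i,u,v)$ with $1\le i\le N$ and $e=uv$ an edge, take an affine function $\lambda_\sigma$ with
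$$\lambda_\sigma(u)=1-2i,\qquad\lambda_\sigma(v)=-2i,\qquad\lambda_\sigma>c\ \text{ on }U\setminus U_e. \tag{3}$$
The last condition is achieved by adding a large multiple of $h_e$.

Fix $M>\max_Pc$. Since $P$ is bounded, $-\rho(x)/(1+\|x\|)$ has a positive lower bound outside $U$. Hence, for large $K$, the concave function $M+K\rho$ is smaller than $c$ and all $\lambda_\sigma$ outside $U$. Define
$$g_\gamma=\min\{c,\ M+K\rho,\ \lambda_\sigma\ (\sigma\text{ a step of }\gamma)\},\qquad f_\gamma=g_\gamma*\omega-\eta\|x\|^2. \tag{4}$$
Here $\eta>0$, and $\omega$ is a smooth probability density supported in the ball of radius $r'<r/2$ about $0$. Then $f_\gamma$ is smooth and strongly concave. A term $\lambda_\sigma$ can attain the minimum in (4) only on its set $U_e$. This proves (b).

Let $u\ne v_t$ be a vertex. If $u$ is not on $\gamma$, the unique smallest term at $u$ is $c$, whose unique minimizer on $P$ is $v_0\ne u$. Otherwise let $v_{i-1}$ be the last occurrence of $u$. Earlier steps touching $u$ have values at least $2-2i$ there. So the unique smallest term at $u$ is $\lambda_{(i,u,v_i)}$, and by (3) its unique minimizer on $P$ is $v_i$.

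There are finitely many pairs $(\gamma,u)$. Choose $r'$ so small that, for all of them, $g_\gamma$ is affine within distance $2r'$ of $u$. Then choose $\eta$ so small that $\nabla f_\gamma(u)x$ always has the same unique minimizer on $P$ as that affine function. This gives (c). By Lemma 2.1, no vertex $u\neq v_t$ is a local minimizer. Local minimizers exist and are vertices, so (a) follows. ∎

**Corollary 3.1** *In the worst case over instances and starting vertices, Algorithm I of [1] makes $\Theta(m^{\lfloor n/2\rfloor})$ evaluations.*

*Proof.* That algorithm never returns to a vertex, which gives the upper bound. It moves from $x^j$ to a minimizer of $\nabla f(x^j)x$ on $P$. Take a product of $\lfloor n/2\rfloor$ polygons with $\Theta(m)$ sides each, times an interval if $n$ is odd. Its graph has a Hamiltonian path $\gamma$. By Lemma 3.1(c), the algorithm applied to $f_\gamma$ from $v_0$ visits every vertex. ∎

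**Definition 3.1** *A graph is $s$-inseparable if its vertices can be given nonnegative weights such that, after any set of at most $s$ vertices is deleted, some component carries more than half of the original total weight.*

A graph with an $s$-inseparable subgraph is $s$-inseparable. The next proof uses the adversary of [5].

**Lemma 3.2** *If $G(P)$ is $s$-inseparable, every deterministic method needs at least $s$ evaluations for some $f$. If $P$ is an $m$-gon, it needs at least $\lfloor\log_2m\rfloor$.*

*Proof.* Suppose a method uses $s-1$ evaluations. Apply Lemma 3.1 with $N=s|V|$, and start with $\gamma=(v_0)$ and $C_0=V$. When $x_j$ is requested, let $C_j$ be the component of $G(P)-\{\pi(x_1),\dots,\pi(x_j)\}$ with more than half of the weight. Then $C_j\subset C_{j-1}$. Extend $\gamma$ by a path inside $C_{j-1}$ so that it ends in $C_j$, and answer according to $f_\gamma$.

Later steps stay in $C_j$, so this answer remains correct by Lemma 3.1(b). The set $C_{s-1}$ has at least two vertices, for otherwise one more deletion would contradict Definition 3.1. We can extend $\gamma$ to end at either of them. The method gives the same output for both resulting functions, so it fails on one.

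For a polygon, let $C_j$ be a largest component of $C_{j-1}\setminus\{\pi(x_j)\}$. Then $|C_j|\ge\lfloor m/2^j\rfloor$, and the same argument applies. ∎

## 4. Polytopes with Few Facets and Large Separators

In Lemmas 4.1 and 4.3, $k\ge2$ is fixed and $n=2k+1$.

**Definition 4.1** *For $q\ge2$, let $\mathcal T$ consist of the $k^2$ maps $a\mapsto a+e_i$ and $a\mapsto a+a_je_i$ $(j\ne i)$ of $Z_q^k$. The multigraph $\Gamma_q$ has an edge $(a,T)$ joining $a$ to $Ta$ for every $a\in Z_q^k$ and $T\in\mathcal T$.*

**Lemma 4.1** *There is $\kappa>0$, independent of $q$, such that at least $\kappa|K|$ edges of $\Gamma_q$ leave every set $K$ with $|K|\le q^k/2$.*

*Proof.* We use the Margulis–Gabber–Galil theorem [19, Theorem 8.2]. It says that the 8-regular graph on $Z_q^2$ defined by sending $(x,y)$ to
$$(x+2y,y),\quad(x+2y+1,y),\quad(x,y+2x),\quad(x,y+2x+1),$$
together with the inverse maps, has second eigenvalue at most $5\sqrt2<8$.

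Each of these four maps is a product of at most three members of $\mathcal T$, which are bijections. So for $k=2$ the spectral gap and the triangle inequality give
$$\operatorname{Var}g\le C\sum_{T\in\mathcal T}E(g\circ T-g)^2 \tag{5}$$
for every real function $g$, under the uniform measure.

For general $k$, the Efron–Stein inequality gives $\operatorname{Var}g\le\sum_iE\operatorname{Var}_ig$, where $\operatorname{Var}_i$ is the variance in coordinate $i$ with the others fixed. Also $E\operatorname{Var}_ig\le E\operatorname{Var}_{i,j}g$ for $j\neq i$. Applying the case $k=2$ in coordinate planes proves (5) with another constant. Now take $g$ to be the indicator of $K$. ∎

The next lemma bends each facet of a fixed polytope into $O(q)$ narrow strips.

**Lemma 4.2** *Let $Q=\{z\in R^n\mid s_F(z)\ge0,\ F\in\mathcal F\}$ be a nonempty polytope, where $\mathcal F$ is finite and the $s_F$ are affine. Assume that the constraints active at any point of $Q$ have linearly independent gradients. Let $\ell_F$, $F\in\mathcal F$, be affine functions.*

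*For every integer $q\ge1$ there are an $n$-polytope $P$ with $O(q)$ facets, the constant depending only on these data, and a continuous map $H:Q\to P$ with the following property. If $z\in Q$, $s_F(z)=0$, and $v$ is a vertex of the smallest face of $P$ containing $H(z)$, then*
$$|\ell_F(v)-\ell_F(z)|\le2/q. \tag{6}$$

*Proof.* Take an integer $M$ with $|\ell_F|\le M$ on $Q$ for all $F$. Put
$$\varphi_j(t)=t^2-(t-j/q)^2,\qquad\varphi=\max_{j\in Z,\ |j|\le Mq}\varphi_j.$$
Each $\varphi_j$ is affine, and $\varphi\ge\varphi_0=0$. For $|t|\le M$, the equality $\varphi(t)=\varphi_j(t)$ implies $|t-j/q|\le1/(2q)$. For small $\epsilon>0$, depending on $q$, let
$$P=\{z\mid s_F(z)\ge\epsilon\varphi_j(\ell_F(z))\ \text{ for all }F,j\}\subset Q.$$
The independence assumption gives $Q$ an interior point at which all $s_F$ are positive, so $P$ is full-dimensional.

Let $u$ be a vertex of $Q$. For $\beta\in R^{\mathcal F}$, let $u(\beta)$ solve the $n$ equations $s_F=\beta_F$ with $F$ active at $u$. This point is affine in $\beta$. For small $\beta$ it satisfies $s_F\ge\beta_F$ for every $F$.

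Triangulate $Q$ without new vertices. This gives continuous barycentric coordinates $\mu_u(z)\ge0$ with $z=\sum_u\mu_u(z)u$. Put $\beta(z')=(\epsilon\varphi(\ell_F(z')))_F$. For small $\epsilon$ the map
$$z'\mapsto\sum_u\mu_u(z)\,u(\beta(z'))$$
is a contraction of $R^n$, uniformly in $z\in Q$. Its fixed point $H(z)$ is continuous in $z$ and tends to $z$ uniformly as $\epsilon\to0$. For small $\epsilon$ we therefore have
$$s_F(H(z))\ge\epsilon\varphi(\ell_F(H(z)))\quad\text{for all }F,$$
so $H(z)\in P$. If $s_F(z)=0$, equality holds, because $F$ is then active at every $u$ with $\mu_u(z)>0$.

In that case some constraint $(F,j)$ of $P$ is active at $H(z)$, and hence at $v$. At both points $\varphi_j$ attains the maximum defining $\varphi$. So $\ell_F(H(z))$ and $\ell_F(v)$ both lie within $1/(2q)$ of $j/q$. Taking $\epsilon$ so small that $|\ell_F(H(z))-\ell_F(z)|\le1/q$ for all $z$ and $F$ gives (6). ∎

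**Lemma 4.3** *For every $q\ge2$ there are a $(2k+1)$-polytope $P$ with $O(q)$ facets, vertices $v_a$ of $P$ for $a\in Z_q^k$, and for each edge $(a,T)$ of $\Gamma_q$ a path in $G(P)$ from $v_a$ to $v_{Ta}$, such that every vertex of $P$ lies on $O(1)$ of these paths.*

*Proof.* We build a fixed polytope $Q$, represent the edges of $\Gamma_q$ by curves in its boundary, and then apply Lemma 4.2.

*The polytope $Q$.* Let $W=\Pi\times[0,1]^{k-1}\subset R^{k+1}$, where $\Pi$ is a polygon with $2k^2$ sides. Color the facets coming from the sides of $\Pi$ alternately $0$ and $1$. Give the pairs of opposite facets coming from the cube the colors $2,\dots,k$. Every vertex of $W$ lies on exactly one facet of each color.

Mark every second vertex of $\Pi\times\{0\}$, and index the marked vertices as $y_T$, $T\in\mathcal T$. They are pairwise nonadjacent. Since $k\ge2$, the unmarked vertices induce a connected graph. Indeed, the copies of $\Pi$ at the nonzero vertices of the cube form a connected graph, and every other unmarked vertex is adjacent to it. Fix an unmarked vertex $p$.

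At $y_T$, let $u_0^T,\dots,u_k^T$ be the slack functions of the incident facets, indexed by color, and let $\sigma_T$ be their sum. After multiplying all slacks by a large constant, the caps $\{y\in W\mid\sigma_T(y)\le4\}$ are pairwise disjoint, and each meets only facets through its own marked vertex.

Put $d_T(x)=1$ if $Ta=a+e_i$, and $d_T(x)=x_j$ if $Ta=a+a_je_i$. In both cases write $i(T)=i$. Define
$$Q=\{(x,y)\mid x\in[1,4]^k,\ y\in W,\ \sigma_T(y)\ge d_T(x)\ \text{ for all }T\}.$$

At most one of the last constraints is active at any point. When it is, the active facets of $W$ form a proper subset of those through $y_T$, because $d_T>0$. Hence the active constraints involving $y$ have independent $y$-gradients. The remaining active constraints are bounds on distinct coordinates of $x$. So $Q$ satisfies the assumption of Lemma 4.2.

Choose the functions $\ell_F$ as follows:

- $x_h$ for a facet of $W$ of color $h\ge1$;
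- $x_1+\dots+x_k$ for a facet of color $0$;
- $x_{i(T)}-u^T_{i(T)}(y)$ for the constraint $\sigma_T\ge d_T$;
- $0$ for the bounds on $x$.

The functions belonging to any $k$ different colors are linearly independent.

*Basic curves.* Let $i=i(T)$, and suppose that $x$ and $x'=x+d_T(x)e_i$ lie in $[1,4]^k$. Let $E_h$ be the edge of $W$ at $y_T$ along which $u_h^T$ increases. Join $(x,p)$ to $(x',p)$ in $Q$ in three parts.

1. Keep $x$ fixed. Move $y$ along edges through unmarked vertices to the far end of $E_0$, and then along $E_0$ until $u_0^T=d_T(x)$.
2. For $0\le t\le d_T(x)$, take the first component to be $x+te_i$. Take $y$ with $u_0^T=d_T(x)-t$, $u_i^T=t$, and all other $u_h^T=0$.
3. Keep $x'$ fixed. Move $y$ to the far end of $E_i$, and then through unmarked vertices back to $p$.

On each segment of parts 1 and 3, facets of $k$ different colors are active. In part 2 the facets of the colors $h\ne0,i$ are active. So is the constraint $\sigma_T\ge d_T$, because $d_T$ does not depend on $x_i$. Its function $\ell_F$ has the constant value $(x_i+t)-t=x_i$.

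Thus every segment has $k$ active constraints whose functions $\ell_F$ are constant along it. The vector of these $k$ constants is an invertible affine function of the starting point $x$, and only finitely many such affine functions occur.

*Curves for the edges of $\Gamma_q$.* Represent $a$ by $x(a)=(1+a_h/q)_{h=1}^k$, with $0\le a_h<q$. We join $(x(a),p)$ to $(x(Ta),p)$ as follows. If $Ta=a+e_i$, increase $x_i$ by $1/q$ while keeping $y=p$; the facets of colors $1,\dots,k$ at $p$ stay active. If $Ta=a+a_je_i$, follow the basic curve that adds $x_j$ to $x_i$. In either case, then bring $x_i$ back into $[1,2)$ by following at most two basic curves of the translation $x\mapsto x+e_i$ backwards. All of this stays in $Q$.

Every segment of this curve has $k$ active constraints $F_1,\dots,F_k$ such that, along the segment,
$$(\ell_{F_1},\dots,\ell_{F_k})=\Lambda(x(a))+O(1/q). \tag{7}$$
Here $\Lambda$ is an invertible affine map, and $(F_1,\dots,F_k,\Lambda)$ belongs to a finite list independent of $q$ and $a$.

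*Passing to $G(P)$.* Take $P$ and $H$ from Lemma 4.2. Let $v_a$ be a vertex of the smallest face containing $H(x(a),p)$. Consider the smallest faces containing the points $H(z)$, as $z$ runs along the curve of $(a,T)$. These finitely many closed sets cover a connected curve and each meets it, so their intersection graph is connected. Intersecting faces share a vertex, and every face has a connected graph. Hence the union of their graphs contains a path from $v_a$ to $v_{Ta}$.

If $v$ lies on this path, (6) and (7) give
$$x(a)=\Lambda^{-1}(\ell_{F_1}(v),\dots,\ell_{F_k}(v))+O(1/q)$$
for some member of the finite list. The points $x(a)$ have spacing $1/q$. So a given $v$ admits only $O(1)$ pairs $(a,T)$. ∎

**Theorem 4.1** *$D_2(m)=\Theta(\log m)$, $D_3(m)=\Theta(\sqrt m)$, and $D_n(m)=\Theta(m^{\lfloor (n-1)/2\rfloor})$ for every fixed $n\ge4$. The lower bounds hold even for $C^\infty$ strongly concave functions, and even if an evaluation returns all derivatives.*

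*Proof.* The upper bounds are Theorems 2.1 and 2.2. For the lower bounds we apply Lemma 3.2, which already covers $n=2$. The last assertion follows from Lemma 3.1(b).

Let $n=3$ or $4$. Deleting fewer than $q/2$ vertices from a $q\times q$ grid leaves a whole column and more than half of the rows intact. So the grid is $\Omega(q)$-inseparable. It is a subgraph of the graph of
$$\operatorname{conv}\{(i,j,i^2+j^2)\mid i,j=1,\dots,q\},$$
whose lower facets project onto the unit squares, and which has $O(q^2)$ facets. It is also a subgraph of the graph of a product of two $q$-gons, which has $2q$ facets. This settles both dimensions.

Let $n=2k+1\ge5$. Take $P$ from Lemma 4.3 with $q=\Theta(m)$, and let $C$ bound the number of paths through a vertex. Give $v$ the weight $|\{a\mid v_a=v\}|$. Suppose that no component of $G(P)-S$ has weight above $q^k/2$.

Remove from $\Gamma_q$ the edges whose paths meet $S$. There are at most $C|S|$ of them. A remaining component $K$ either is a single node or has all its vertices $v_a$ in one component of $G(P)-S$. In both cases $|K|\le q^k/2$. Summing Lemma 4.1 over the components gives
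$$\kappa q^k\le2C|S|.$$
Thus $G(P)$ is $\Omega(m^k)$-inseparable.

Finally, for $n=2k+2\ge6$ use $P\times[0,1]$. It has two more facets, and its graph contains $G(P)$. ∎

## 5. Randomized Methods

We use a coupling form of Aaronson's relational adversary [7]. As in Zhang [8], the walk carries a clock, so that each vertex can be visited only at a few times.

**Lemma 5.1** *Let $\gamma$ be a random walk of bounded length in $G(P)$ with a fixed start, formed by concatenating walks $\gamma_1,\dots,\gamma_L$, called stages. It need not be Markovian. Suppose that each vertex has positive probability of lying on $\gamma_t$ for at most $B$ indices $t$, and that*
$$\Pr(v\in\gamma_{\tau+s}\mid\gamma_1,\dots,\gamma_\tau)\le p(s)$$
*for all $v$ and $0\le\tau<\tau+s\le L$. If a randomized method makes at most $E$ evaluations and succeeds with probability at least $2/3$ for every $f$, then*
$$E+1\ge\frac{L}{6B\sum_{s=1}^Lp(s)}. \tag{8}$$

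*Proof.* Fix the random choices of the method so that it succeeds on $f_\gamma$ with probability at least $2/3$ over $\gamma$. Let $S(\gamma)$ consist of the vertices $\pi(x)$ for the points $x$ it evaluates, together with its output if that is a vertex.

Choose $\tau$ uniformly from $\{0,\dots,L-1\}$, independently of $\gamma$. Obtain $\gamma'$ by keeping the first $\tau$ stages and resampling the others from their conditional law. Call the stages after $\tau$ the tail. Given $\tau$, the pair $(\gamma,\gamma')$ is exchangeable. Both runs succeed with probability at least $1/3$.

Suppose both succeed. If they receive the same answers throughout, their common output is the end of $\gamma'$, which lies on its tail. Otherwise, at the first point $x$ with different answers, $\pi(x)$ belongs to $S(\gamma)\cap S(\gamma')$, and by Lemma 3.1(b) it lies on one of the tails. By symmetry,
$$\frac13\le2\Pr\big(S(\gamma)\text{ meets the tail of }\gamma'\big).$$
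Given $\gamma$, a fixed vertex lies on the tail of $\gamma'$ with probability at most $(B/L)\sum_sp(s)$. Since $|S(\gamma)|\le E+1$, (8) follows. ∎

The next walk is a variant of the unpredictable walks of [20, 21], which add random velocities on many time scales. Such walks were used for oracle lower bounds in [12].

**Lemma 5.2** *Let $k\ge2$ be fixed, and suppose that $G(P)$ contains the grid $\{0,\dots,q\}^k$. A randomized method needs $\Omega(q^{k/2})$ evaluations if $k\ge3$, and $\Omega(q/\log^3q)$ if $k=2$.*

*Proof.* Put
$$w=\lfloor q^{k/(2k-2)}\rfloor,\qquad M=\lfloor q/w\rfloor^{k-1},\qquad L=Mq.$$
Both $L$ and $w^{k-1}$ are $\Theta(q^{k/2})$. Let $u_0,\dots,u_{M-1}$ be a Hamiltonian path of the grid $\{0,\dots,\lfloor q/w\rfloor-1\}^{k-1}$, and put $u_M=u_{M-1}$. Define $c(jq)=wu_j$ and interpolate linearly. The curve $c$ has speed at most $1$.

Let $U_{j,i}$ be independent uniform vectors in $[0,1]^{k-1}$, and set
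$$Z_0=0,\qquad Z_t-Z_{t-1}=\sum_{j\ge0}(j+1)^{-2}U_{j,\lceil t/2^j\rceil}.$$
Write $\zeta_a(t)=\operatorname{dist}(t,2a\mathbb Z)$. Applying $\zeta_w$ and rounding coordinatewise, put
$$X_t=\big(\zeta_q(t),\ \lfloor c(t)+\zeta_w(Z_t)\rfloor\big)\in\{0,\dots,q\}^k.$$
Stage $t$ is a shortest grid path from $X_{t-1}$ to $X_t$, chosen by a fixed rule. It has length $O(1)$.

Suppose $v$ can lie on stage $t$. Then $c(t)$ is within $O(w)$ of the last $k-1$ coordinates of $v$. This confines $t$ to $O(1)$ of the intervals $[jq,(j+1)q]$. In each of them, the first coordinate of $v$ leaves $O(1)$ values of $t$. Hence $B=O(1)$.

The integers in $(\tau,\tau+s]$ contain a whole block $\{t\mid\lceil t/2^j\rceil=i\}$ with $s/4\le2^j\le s$. The vector $U_{j,i}$ does not affect the first $\tau$ stages. Given all the other vectors, the coordinates of $Z_{\tau+s}$ are independent and uniform on intervals of length $2^j/(j+1)^2$. The preimage under $\zeta_w$ of an interval of length $O(1)$ has measure $O(1)$ in each period $2w$. So we may take
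$$p(s)=C\Big(\frac{\log^2(s+1)}s+\frac1w\Big)^{k-1}.$$
The sum over $s\le L$ is $O(1)$ for $k\ge3$, and $O(\log^3q)$ for $k=2$. Apply (8). ∎

In dimension five, the polytope of Section 4 removes the logarithms.

**Lemma 5.3** *On the polytope of Lemma 4.3 with $k=2$, a randomized method needs $\Omega(q)$ evaluations.*

*Proof.* Let $\xi_t$ be independent fair bits, and put $y_0=0$ and $y_t=y_{t-1}+t\xi_t\pmod q$. For $1\le t\le L=q-1$, stage $t$ follows the path representing the translation edge from $(t-1,y_{t-1})$ to $(t,y_{t-1})$. If $\xi_t=1$, it continues along the path representing the edge of $a\mapsto a+a_1e_2$ from $(t,y_{t-1})$ to $(t,y_t)$.

A vertex lies on $O(1)$ representing paths, so it is compatible with $O(1)$ pairs $(t,y_{t-1})$. Hence $B=O(1)$. To bound $p(s)$, it suffices to bound the probability that $\sum_{t\in I}t\xi_t$ has a given residue, where $I$ consists of $h=s-1\ge2$ consecutive integers.

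Let $\theta$ run over the multiples of $1/q$ in $(-1/2,1/2]$, and put $D(\theta)=\sum_{t\in I}e^{2\pi\mathrm i\theta t}$. By Fourier inversion and $|\cos x|\le e^{-(\sin^2x)/2}$, that probability is at most
$$\frac1q\sum_\theta\prod_{t\in I}|\cos\pi\theta t|\le\frac1q\sum_\theta e^{-(h-|D(\theta)|)/4}. \tag{9}$$
If $h|\theta|\le1/2$, then
$$h^2-|D|^2=2\sum_{t,t'\in I}\sin^2\big(\pi\theta(t-t')\big)\ge8\theta^2\sum_{t,t'\in I}(t-t')^2\ge\theta^2h^4,$$
so $h-|D|\ge\theta^2h^3/2$. Otherwise $|D|\le1/\sin(\pi/(2h))\le h/\sqrt2$.

Thus (9) is $O(h^{-3/2}+1/q)$, and we may take $p(s)=C(s^{-3/2}+1/q)$ for all $s\ge1$. Its sum over $s\le L$ is $O(1)$, and (8) gives the claim. ∎

**Theorem 5.1** *For every fixed $n\ge5$, $R_n(m)=\Theta(m^{\lfloor n/2\rfloor/2})$. For $n=3,4$, $R_n(m)$ is $O(m^{\lfloor n/2\rfloor/2})$ and $\Omega(m^{\lfloor n/2\rfloor/2}/\log^3m)$.*

*Proof.* Theorem 2.2 gives the upper bounds. For $n=5$ use Lemma 5.3. For $n=4$ and $n\ge6$, apply Lemma 5.2 to a product of $k=\lfloor n/2\rfloor$ polygons with $\Theta(m)$ sides each, times an interval if $n$ is odd. For $n=3$, apply it to the three-dimensional polytope in the proof of Theorem 4.1, with $q=\Theta(\sqrt m)$. ∎

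## 6. Conclusions

The finite termination theorem of [1] for strictly local minimizers has been sharpened to matching upper and lower bounds. They hold in every fixed dimension $n\ge2$ for deterministic methods, and in every fixed dimension $n\ge5$ for randomized ones. In even dimensions $n\ge4$, Algorithm A saves a factor $m$ in evaluations over the pivoting method, and this is optimal. In odd dimensions $n\ge5$, a deterministic search for one local minimizer can cost as many evaluations, up to a constant, as finding the global minimizer by enumeration.

The lower bounds place no restriction on the conditioning of $f$ or $P$, and they do not apply to explicitly given objectives such as quadratics. For randomized methods, a factor $\log^3m$ remains between our bounds in dimensions three and four.
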